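# Dynamics in Congestion Games: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shah and Shin showed that a modified logit-response brings a symmetric potential game close to its maximal potential in nearly linear time, and keeps it there while players join and leave. Their proof rests on a logarithmic Sobolev inequality, whose own proof is omitted.

We give a short, self-contained proof of both results. It follows a single quantity, the squared $L^2$ norm of the density of the state, and uses no tool beyond the inequalities of Jensen and Cauchy–Schwarz and Parseval's identity. The bounds also improve. The convergence time is linear in the number of players, and an adversary who watches the play may decide who leaves and what each newcomer plays.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Markov processes

**General Terms:** Performance, Theory

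**Keywords:** Logit-response, Congestion game, Nash inequality

## 1. INTRODUCTION

An equilibrium describes a large network well only if the users reach it quickly and stay near it as the population changes. In congestion games, and more generally in potential games [8], the maximizers of the potential are Nash equilibria. The logit-response of Blume [1] favors these maximizers in the long run, but may need exponential time to find them.

Shah and Shin [12] proposed that a player should revise more often when few others share her strategy. For $n$ players and a fixed number of strategies, they proved that the expected potential is then nearly maximal after time $O(n\log\log n)$. They also proved that this guarantee survives arrivals and departures at a small rate that does not depend on $n$. The purpose of this paper is to prove these two theorems more simply.

### 1.1 Related Work

The argument of [12] tracks relative entropy. Its central estimate is a bound on a logarithmic Sobolev constant, stated there without proof as an adaptation of the work of Frieze and Kannan [5] on log-concave sampling. Borowski and Marden [2] follow the same plan for games with several populations, and refer to [12] for the structure of the proof when the population varies. Maddux, Ouhamma and Kamgarpour [7] also use logarithmic Sobolev constants. They dispense with the Lipschitz assumption for a fixed population, at the price of a larger power of $n$.

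Our tools are classical. The division into low and high frequencies in Lemma 3 is the argument in Nash's paper [10], where it is attributed to Stein. Diaconis and Saloff-Coste developed comparison methods [3] and Nash inequalities [4] for finite chains. Holley and Stroock [6] tracked the $L^2$ norm of a density against a moving Gibbs measure, and Nash inequalities have been applied to time-inhomogeneous chains in [9, 11]. Describing a composition by its cut points, and coupling uniform compositions by Pólya's urn, are standard devices. From [12] we keep two ideas: counting the states near a maximizer, and padding the list of times at which the population changes.

### 1.2 Our Contributions

Three observations shorten the proof.

First, convergence to stationarity is more than is needed. The expected potential is nearly maximal as soon as the density of the state has *bounded* $L^2$ norm.

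Second, the state space is the image of a discrete torus under a map that preserves adjacency and has bounded fibers. Parseval's identity on the torus then shows that a negative power of the norm grows at a steady rate. This replaces the logarithmic Sobolev inequality.

Third, one duality argument bounds the effect of a change in the population. It covers arrivals and departures together, whatever rule governs them.

**Organization.** Section 2 describes the model and Section 3 states the results. Section 4 gives the estimates for a fixed population. Sections 5 and 6 prove the two theorems.

## 2. SETUP

### 2.1 Symmetric Potential Game

There are $n\ge2$ players and $s\ge2$ strategies. Put $d=s-1$. A *state* records how many players use each strategy, so it belongs to
$$V_n=\Big\{v\in\mathbb Z_+^s:\sum_i v_i=n\Big\},\qquad |V_n|=\binom{n+d}{d}.$$
Two distinct states are *neighbors* if one arises from the other when a single player switches strategy.

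In a *symmetric potential game*, the payoff of a player is $\mathcal P(v/n)$ plus a term that depends only on the other players. The game is *universal* if one function $\mathcal P$, defined on the whole probability simplex, serves for every $n$. As in [12], we assume that on its domain
$$0\le\mathcal P\le1,\qquad |\mathcal P(x)-\mathcal P(y)|\le\lambda\|x-y\|_1. \tag{1}$$
For $v\in V_n$ we abbreviate $\mathcal P(v/n)$ to $\mathcal P(v)$, and we write $\mathcal P_n^*=\max_{V_n}\mathcal P$.

### 2.2 Learning Mechanism: Modified Logit-Response

Fix $\alpha,\beta>0$. In state $v$, each player using strategy $i$ revises at rate $\alpha n/v_i$. She picks her new strategy with probability proportional to $e^{\beta\cdot\text{payoff}}$. The state $X(t)$ is therefore a Markov chain with rates
$$q(v,\,v-e_i+e_j)=\alpha n\,\frac{e^{\beta\mathcal P(v-e_i+e_j)}}{\sum_k e^{\beta\mathcal P(v-e_i+e_k)}},\qquad v_i\ge1,\ j\ne i. \tag{2}$$
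A move and its reverse have the same denominator. Hence the chain is reversible with respect to
$$\pi_n(v)=\frac{e^{\beta\mathcal P(v)}}{z_n|V_n|},\qquad\text{where}\quad z_n=\frac1{|V_n|}\sum_{v\in V_n}e^{\beta\mathcal P(v)}.$$
By (1), every move to a neighbor has rate at least $\kappa n$, where $\kappa=\alpha e^{-\beta}/s$.

## 3. MAIN RESULTS

Throughout, $\varepsilon\in(0,1)$ and $\beta$ satisfies the condition of [12],
$$\beta\ge\frac{4d}{\varepsilon}\log\max\Big\{2s,\frac{8s\lambda}{\varepsilon}\Big\}. \tag{3}$$
This gives $\beta\ge4d\log4$ and $e^{\beta/4}\ge\max\{4,16\lambda\}\ge1+\lambda$. Since $\beta\le e^{\beta/2}$, it follows that
$$\beta(1+\lambda)\le e^\beta. \tag{4}$$
In both theorems, the initial state is arbitrary and $C$ is a constant depending only on $s$.

### 3.1 Efficiency of Modified Logit-Response

**THEOREM 1.** *Consider a symmetric potential game with $n$ players, and assume (1) and (3). Then*
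$$\mathbb E[\mathcal P(X(t))]\ge\mathcal P_n^*-\varepsilon\qquad\text{for all }t\ge C\beta e^{2\beta}n/\alpha .$$

Theorem 3 of [12] reaches this conclusion for
$$t\ge\frac{ne^{3\beta}}{\alpha c}\Big(\log\log n+\log\beta+\log\frac1\varepsilon\Big),$$
with $c=c(s)$. The bracket is at least $\log\log2+\log(4\log4)>1$. So that theorem follows from Theorem 1 and (4), with $c=1/C$.

### 3.2 Robustness of Modified Logit-Response

Now let the number of players be a given right-continuous function $n(t)$. At each *change*, one player joins or one player leaves. The player who leaves, or the strategy of the player who joins, may be chosen by any randomized rule depending on the past. Between changes the state evolves by (2).

**THEOREM 2.** *Consider a universal symmetric potential game, and assume (1) and (3). Put*
$$\Lambda_0=C\beta(1+\lambda)e^{2\beta}/\alpha .$$
*Suppose that changes are at least $\Lambda_0$ apart and that $n(t)\ge2\beta\lambda$ for all $t$. Then*
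$$\mathbb E[\mathcal P(X(t))]\ge\mathcal P_{n(t)}^*-\varepsilon\qquad\text{for all }t\ge\Lambda_0\,n(0).$$

Theorem 4 of [12] reaches this conclusion when changes are at least $\Lambda$ apart and
$$\Lambda\ge\frac{2e^{3\beta}(6\beta\lambda+e^\beta d)}{\varepsilon^2sc_0\alpha},\qquad n(\cdot)\ge\max\{4s\alpha c_0e^{-3\beta}\Lambda,\,2\beta\lambda\},\qquad t\ge\frac{2n(0)e^{3\beta}}{\alpha c_1\varepsilon^2}\big(\log n(0)+\beta\big),$$
with $c_0,c_1>0$ depending only on $s$. By (4), $\Lambda_0\le Ce^{3\beta}/\alpha$. So that theorem follows from Theorem 2, with $c_0=1/(sC)$ and $c_1=1/C$.

Two remarks on the model are needed. The spacing condition is written in [12] as $|n(t+\Lambda)-n(t)|\le1$, and is used there to mean that changes are at least $\Lambda$ apart. It must be read this way, since otherwise alternating arrivals and departures could replace the entire population almost instantly. Also, [12] represents a departure by subtracting a fixed $e_i$ from the state, which leaves the case $v_i=0$ unspecified. Theorem 2 covers every way of resolving that case.

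## 4. PRELIMINARIES

### 4.1 Markov Chain & $L^2$ Norm

Let $\|\cdot\|$ denote the norm of $L^2(\pi_n)$, and let $S_t$ be the semigroup of the chain (2). For $g:V_n\to\mathbb R$, define
$$\nabla g(v)=\max\{|g(v')-g(v)|:v'\text{ is a neighbor of }v\}.$$
Write $g_t=S_tg$. Reversibility and the lower bound on the rates give
$$-\frac{\mathrm d}{\mathrm dt}\|g_t\|^2=\sum_{v,v'}\pi_n(v)\,q(v,v')\,\big(g_t(v')-g_t(v)\big)^2\ge\kappa n\,\|\nabla g_t\|^2. \tag{5}$$
Expanding $g$ in eigenvectors shows that $\|g_t\|^2$ is a nonnegative combination of exponentials in $t$. It is therefore convex, and its tangent at $t=\tau$ yields
$$\|g_\tau\|^2+\kappa n\tau\,\|\nabla g_\tau\|^2\le\|g\|^2. \tag{6}$$

Let $f_t$ be the density of the law of $X(t)$ with respect to $\pi_{n(t)}$. We shall follow
$$N(t)=\|f_t\|^2=\mathbb E[f_t(X(t))]\ge1,\qquad Y(t)=N(t)^{-1/\beta}\in(0,1].$$
Between changes, $f_t$ evolves by the semigroup, because the chain is reversible. So (5) applies to $f_t$, and $N$ does not increase.

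### 4.2 Application to Modified Logit-Response

The following Nash inequality shows that $N$ falls quickly unless it is already close to 1.

**LEMMA 3.** *There is $b=b(s)\in(0,1]$ such that every probability density $f$ with respect to $\pi_n$ for which $N=\|f\|^2\ge21/20$ satisfies*
$$\|\nabla f\|^2\ge b\,e^{-\beta}n^{-2}N^{1+1/\beta}.$$

PROOF. Let $T=\{-n+1,\dots,n\}^d$, with addition modulo $2n$. Given $y\in T$, cut the interval $[0,n]$ at the points $|y_1|,\dots,|y_d|$. Let $\phi(y)\in V_n$ list the lengths of the $s$ pieces from left to right, with zero lengths allowed. Every state has between $1$ and $2^dd!$ preimages. Replacing $y$ by $y+e_j$ shifts one cut by one unit, so $\phi(y+e_j)$ is a neighbor of $\phi(y)$.

Take $y$ uniform in $T$, and let $\nu$ be the law of $\phi(y)$. The ratio $\pi_n/\nu$ varies by a factor of at most $K=2^dd!\,e^\beta$. Thus its maximum $\rho\ge1$ satisfies
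$$\pi_n\le\rho\,\nu,\qquad \nu\le(K/\rho)\,\pi_n .$$
Put $F=f\circ\phi$ and $\hat F(\xi)=\mathbb E[F(y)e^{-\mathrm i\pi\xi\cdot y/n}]$ for $\xi\in T$. Then $|\hat F(\xi)|\le\mathbb E_\nu f\le K/\rho$. Parseval's identity and the bound $|e^{\mathrm i\pi\xi_j/n}-1|\ge2|\xi_j|/n$ give
$$\frac4{n^2}\sum_\xi\|\xi\|_2^2\,|\hat F(\xi)|^2\le\sum_{j=1}^d\mathbb E\big[(F(y+e_j)-F(y))^2\big]\le\frac{dK}{\rho}\|\nabla f\|^2 .$$

Let $k>0$ be real. The number of nonzero $\xi$ with $\|\xi\|_2\le k$ is zero if $k<1$, and is at most $(3k)^d$ otherwise. Since $d\le2\beta$, it is at most $3^dk^{2\beta}$ in both cases. Separating these frequencies from the others, we find
$$\frac N{21}\le N-1=\operatorname{Var}_{\pi_n}f\le\rho\operatorname{Var}_\nu f=\rho\sum_{\xi\ne0}|\hat F(\xi)|^2\le3^dK^2k^{2\beta}+\frac{dKn^2}{4k^2}\|\nabla f\|^2 .$$
Hence, for some $B=B(s)\ge1$,
$$N\le B\Big((ek)^{2\beta}+e^\beta n^2k^{-2}\|\nabla f\|^2\Big).$$
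Choose $k$ so that $(ek)^{2\beta}=N/(2B)$. Then
$$\|\nabla f\|^2\ge e^{-\beta-2}n^{-2}\big(N/(2B)\big)^{1+1/\beta}.$$
As $\beta\ge1$, we may take $b=(2eB)^{-2}$. ∎

Define
$$a=\frac{b\kappa e^{-\beta}}{\beta}=\frac{b\,\alpha}{s\beta e^{2\beta}},\qquad Y_*=(21/20)^{-1/\beta},\qquad C=\frac{24s}{b}.$$
By (5) and Lemma 3, whenever $Y\le Y_*$ we have
$$Y'=-\beta^{-1}N^{-1-1/\beta}N'\ge a/n .$$
Moreover, $Y$ never decreases between changes. So if the population equals $n$ throughout $[r,r+h]$, then
$$Y(r+h)\ge\min\{Y_*,\ Y(r)+ah/n\}. \tag{7}$$

## 5. PROOF OF THEOREM 1

Inequality (7) bounds $N$ after linear time. It remains to turn a bound on $N$ into a bound on the potential.

**LEMMA 4.** *If $N(t)\le16^d$, then $\mathbb E[\mathcal P(X(t))]\ge\mathcal P^*_{n(t)}-\varepsilon$.*

PROOF. Write $n=n(t)$, and let $\mu$ be the law of $X(t)$. By Jensen's inequality, and because the entropy of $\mu$ is at most $\log|V_n|$,
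$$\log N(t)\ge\mathbb E_\mu\log f_t=\mathbb E_\mu\log(|V_n|\mu)+\log z_n-\beta\,\mathbb E_\mu\mathcal P\ge\log z_n-\beta\,\mathbb E_\mu\mathcal P .$$
By (3), $\log N(t)\le2d\log4\le\beta\varepsilon/2$. It therefore suffices to show that $\log z_n\ge\beta(\mathcal P_n^*-\varepsilon/2)$.

Let $\theta=1/\max\{1,8\lambda/\varepsilon\}$ and $m=\lfloor\theta n\rfloor$. Fix $m$ players in a maximizing state, and reassign them in all possible ways. This produces $|V_m|$ distinct states, each with potential at least $\mathcal P_n^*-2\lambda\theta\ge\mathcal P_n^*-\varepsilon/4$. The fraction of $V_n$ that they occupy is
$$\frac{|V_m|}{|V_n|}=\prod_{j=1}^d\frac{m+j}{n+j}\ge\Big(\frac{m+1}{n+1}\Big)^d\ge\Big(\frac\theta2\Big)^d\ge e^{-\beta\varepsilon/4}.$$
The last step uses (3) and $2/\theta\le\max\{2s,8s\lambda/\varepsilon\}$. The required bound on $z_n$ follows. ∎

**Completing the proof of Theorem 1.** If $t\ge C\beta e^{2\beta}n/\alpha$, then $at/n\ge1$. By (7), $Y(t)\ge Y_*$, which means that $N(t)\le21/20$. Lemma 4 now gives the theorem. ∎

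## 6. PROOF OF THEOREM 2

We show that each change costs $Y$ less than it gains before the next change. The cost is bounded in part (a) of the next lemma. Part (b) handles the moments just after a change.

**LEMMA 5.** *In the setting of Theorem 2, suppose that a change occurs at time $r$, and that the population equals $n$ throughout $[r,r+\tau]$, where $\tau>0$. Then*

(a) $\displaystyle N(r+\tau)\le\exp\Big(\frac{4\beta\lambda+1/(\kappa\tau)}{n}\Big)\,N(r^-)$;

(b) $N(r)\le se^s\,N(r^-)$.

We first deduce the theorem, and prove the lemma in Section 6.1.

**Proof of Theorem 2.** Put $\tau=(4\lambda+3)/a$. Then $6\tau\le\Lambda_0$, and $\kappa\tau\ge1$ because $a\le\kappa$. By adding extra times to the times of the changes, we obtain a sequence $0<t_0<t_1<\cdots$ with
$$t_0\le2\tau,\qquad 2\tau\le t_{m+1}-t_m\le4\tau .$$
Both bounds of Lemma 5 hold trivially at the added times.

Write $Y_m=Y(t_m^-)$ and $n_m=n(t_m)$. Since $Y_m\le1$ and $\beta\kappa\tau\ge1$, Lemma 5(a) gives
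$$Y(t_m+\tau)\ge Y_m\,e^{-(4\lambda+1)/n_m}\ge Y_m-\frac{4\lambda+1}{n_m}.$$
At least $\tau$ units of time remain before $t_{m+1}$, and $a\tau=4\lambda+3$. So (7) gives
$$Y_{m+1}\ge\min\{Y_*,\ Y_m+2/n_m\}. \tag{8}$$
For $m<n(0)$ we have $n_m\le n(0)+m+1\le2n(0)$. Hence $n(0)$ applications of (8) give $Y_{n(0)}\ge Y_*$. By (8) again, $Y_m\ge Y_*$ for every $m\ge n(0)$.

Now let $t\ge\Lambda_0n(0)$. Since $t_{n(0)}\le6\tau n(0)\le t$, we have $t\in[t_m,t_{m+1})$ for some $m\ge n(0)$. By Lemma 5(b),
$$N(t)\le N(t_m)\le\tfrac{21}{20}\,se^s\le16^{s-1}.$$
The last inequality holds for $s=2$ because $2.1\,e^2<16$. It persists for larger $s$, since each step multiplies its left side by at most $3e/2$. Lemma 4 completes the proof. ∎

### 6.1 Proof of Lemma 5

Let $n'=n(r^-)=n\pm1$ and $\ell=\min\{n,n'\}$. Call $u\in V_{n'}$ and $v\in V_n$ *linked* if $v-u=\pm e_i$ for some $i$. The only property of the change that we use is that $X(r^-)$ and $X(r)$ are linked. Note that two distinct states linked to the same $u$ are neighbors.

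Give each pair $(w,w+e_i)\in V_\ell\times V_{\ell+1}$ the weight $w_i+1$. The total weight is $\ell+s$ at every point of $V_\ell$, and $\ell+1$ at every point of $V_{\ell+1}$. Normalizing the weights therefore gives a random linked pair $(U,W)$ in which $U$ is uniform on $V_{n'}$ and $W$ is uniform on $V_n$.

Since
$$\Big\|\frac{w+e_i}{\ell+1}-\frac w\ell\Big\|_1=\frac{\|e_i-w/\ell\|_1}{\ell+1}\le\frac2{\ell+1},$$
the values of $\beta\mathcal P$ at linked states differ by at most $\delta=2\beta\lambda/(\ell+1)$. Averaging over $(U,W)$ gives $z_n\le e^\delta z_{n'}$. Consequently,
$$|V_{n'}|\,\pi_{n'}(u)\le e^{2\delta}\,|V_n|\,\pi_n(v)\qquad\text{for linked }u,v. \tag{9}$$

Fix $h\in\{0,\tau\}$, and put
$$f=f_{r+h},\qquad g=S_hf\ge0,\qquad G(u)=\max\{g(v):v\text{ is linked to }u\}.$$
Let $\|G\|$ be the norm of $G$ in $L^2(\pi_{n'})$. The Markov property and the Cauchy–Schwarz inequality give
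$$\|f\|^2=\mathbb E[f(X(r+h))]=\mathbb E[g(X(r))]\le\mathbb E[G(X(r^-))]\le N(r^-)^{1/2}\,\|G\|.$$
Squaring and dividing by $\|f\|^2=N(r+h)$, we obtain
$$N(r+h)\le\frac{\|G\|^2}{\|f\|^2}\,N(r^-). \tag{10}$$

For (a), take $h=\tau$. We have $G(U)\le g(W)+\nabla g(W)$. Square this, multiply by (9) at $(U,W)$, and take expectations. Then apply Cauchy–Schwarz and (6):
$$\begin{aligned}\|G\|^2&\le e^{2\delta}\,\|g+\nabla g\|^2\\&\le e^{2\delta}\Big(1+\frac1{\kappa n\tau}\Big)\big(\|g\|^2+\kappa n\tau\|\nabla g\|^2\big)\\&\le e^{2\delta+1/(\kappa n\tau)}\,\|f\|^2 .\end{aligned}$$
Since $\ell+1\ge n$, we have $2\delta\le4\beta\lambda/n$, and (a) follows from (10).

For (b), take $h=0$, so that $g=f$. Bound $G(u)^2$ by the sum of $f(v)^2$ over the states $v$ linked to $u$. Each $v$ is linked to at most $s$ states, and $|V_n|/|V_{n'}|\le1+d/(\ell+1)$. So (9) and the assumption $2\beta\lambda\le\ell$ give
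$$\frac{\|G\|^2}{\|f\|^2}\le s\,e^{2\delta}\Big(1+\frac d{\ell+1}\Big)\le s\exp\Big(\frac{2\ell+d}{\ell+1}\Big)\le se^s .$$
Together with (10), this proves (b). ∎

## 7. CONCLUSION

Both theorems of Shah and Shin follow from the behavior of the single quantity $Y=N^{-1/\beta}$. Until it reaches a threshold, it grows at rate at least $a/n$. Each change in the population lowers it by $O((1+\lambda)/n)$ once the chain has run for a short while. Reaching the threshold guarantees a nearly maximal expected potential, even just after the next change. We have not tried to optimize the factor $e^{2\beta}$, or the constant $C$, which grows rapidly with the number of strategies.
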